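# A short proof of the error ratio formula for the conjugate gradient method

Claude

*Autonomous unpublished manuscript*

SUMMARY

Bouyouli, Meurant, Smoch and Sadok [1] expressed the ratio of two consecutive $A$-norms of the conjugate gradient error through the projections of $A$ and $A^{-1}$ onto a Krylov subspace. We give a short, self-contained proof of their theorem. It holds for a symmetric positive definite matrix $A$, in exact arithmetic, at every step that starts from a nonzero error. A single triangular matrix shows that the step is a multiple of the Euclidean projection of the error onto the Krylov subspace. The multiplier is both the determinant and the last diagonal entry of that matrix, and one inner product then gives the theorem.

KEY WORDS: conjugate gradient algorithm, Lanczos algorithm, Krylov subspace, error norm, Ritz values, Galerkin values.

## 1. Introduction

The conjugate gradient (CG) method of Hestenes and Stiefel [2] produces approximations $x_0,x_1,\dots$ to the solution of

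$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n,$$

for a symmetric positive definite (SPD) matrix $A$. Its errors $\epsilon_j=x-x_j$ are usually measured in the norm $\|y\|_A=(y^TAy)^{1/2}$.

Suppose that $\epsilon_{k-1}\ne0$, and let $V_k$ be the matrix of the first $k$ Lanczos vectors. The main result of Bouyouli, Meurant, Smoch and Sadok [1, Theorem 6] is the identity

$$\frac{\|\epsilon_k\|_A^2}{\|\epsilon_{k-1}\|_A^2}=1-\frac1{\det(V_k^TAV_k)\det(V_k^TA^{-1}V_k)},$$

together with three other forms of its right-hand side. Their proof, the only published one known to us, first writes each squared error norm as a quotient of Hankel determinants by means of a Schur complement. It then links consecutive quotients by Sylvester's identity and passes to the Lanczos basis by a QR factorization. The last form also uses a rank-one relation, the recurrence for tridiagonal determinants and a Cholesky-type factorization.

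Of these ingredients we keep only the rank-one relation, which we prove. It appears in Lenard [4] and in [1, Theorem 4], and the symmetry argument we use for it comes from [1]. The geometry behind our proof is also classical. Hestenes and Stiefel [2, Section 6] showed that the point of the affine Krylov space nearest to $x$ in the Euclidean norm lies on the line through $x_{k-1}$ and $x_k$, and located it in terms of the error norms; see also [3, Section 8]. Our contribution is the observation that the rank-one relation gives this collinearity directly, with a determinant as the constant of proportionality, and that the theorem follows in one line.

Section 2 recalls the conditions that define CG. Section 3 introduces the Lanczos basis and proves the one lemma we need. The theorem and two consequences are proved in Section 4.

Arithmetic is exact throughout. We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the $j$-th column of the identity matrix $I_k$.

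## 2. The conjugate gradient method

Let $r_j=b-Ax_j=A\epsilon_j$ and $\mathcal K_j=\operatorname{span}\{r_0,Ar_0,\dots,A^{j-1}r_0\}$, with $\mathcal K_0=\{0\}$. As in [1], the iterates are defined by the Galerkin conditions

$$x_j-x_0\in\mathcal K_j,\qquad r_j\perp\mathcal K_j. \tag{1}$$

No other property of the algorithm will be assumed.

From now on we fix $k\ge1$ with $\epsilon_{k-1}\ne0$, which is exactly the condition for the error ratio to be defined. The step $x_k-x_{k-1}=\epsilon_{k-1}-\epsilon_k$ lies in $\mathcal K_k$, so it is orthogonal to $r_k$. Since $A$ is symmetric,

$$\|\epsilon_k\|_A^2=r_k^T\epsilon_k=r_k^T\epsilon_{k-1}=r_{k-1}^T\epsilon_k. \tag{2}$$

## 3. The Lanczos basis

### 3.1. The CG step in the Lanczos basis

By (1), the nonzero vector $r_{k-1}$ lies in $\mathcal K_k$ and is orthogonal to $\mathcal K_{k-1}$. Krylov subspaces that stop growing never grow again, so $\dim\mathcal K_k=k$. The Lanczos vectors $v_1,\dots,v_k$ are obtained by orthonormalizing $r_0,\dots,A^{k-1}r_0$ in this order. With $V_k=[v_1,\dots,v_k]$, the matrix $V_kV_k^T$ is the orthogonal projector onto $\mathcal K_k$, and

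$$r_{k-1}=\rho\,V_ke_k,\qquad \rho=\pm\|r_{k-1}\|. \tag{3}$$

Define the SPD matrices

$$T_k=V_k^TAV_k,\qquad \widehat T_k=(V_k^TA^{-1}V_k)^{-1}.$$

Their eigenvalues are the Ritz values $\theta_i^{(k)}$ and the Galerkin values $\widehat\theta_i^{(k)}$, respectively.

If we write $x_k-x_{k-1}=V_ky$, the condition $V_k^Tr_k=0$ becomes $T_ky=\rho e_k$. Hence

$$x_k-x_{k-1}=\rho\,V_kT_k^{-1}e_k. \tag{4}$$

### 3.2. The matrix $\widehat T_kT_k^{-1}$

The following lemma allows us to replace $T_k$ by $\widehat T_k$ in (4), up to a scalar factor.

**Lemma 1.** *There is a real number $\tau_k$ such that*

$$\widehat T_k=T_k-\tau_ke_ke_k^T. \tag{5}$$

*The number $\omega_k=1-\tau_k\,e_k^TT_k^{-1}e_k$ satisfies*

$$\omega_k=\frac{\det(\widehat T_k)}{\det(T_k)},\qquad T_k^{-1}e_k=\omega_k\widehat T_k^{-1}e_k. \tag{6}$$

*Proof.* For $j<k$ we have $Av_j\in\mathcal K_k$, and therefore

$$\widehat T_k^{-1}T_ke_j=V_k^TA^{-1}(V_kV_k^T)Av_j=V_k^Tv_j=e_j.$$

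Thus the first $k-1$ columns of the symmetric matrix $T_k-\widehat T_k$ vanish, which gives (5). It follows that

$$\widehat T_kT_k^{-1}=I_k-\tau_ke_ke_k^TT_k^{-1}=\begin{pmatrix}I_{k-1}&0\\ *&\omega_k\end{pmatrix}.$$

This matrix has determinant $\omega_k$ and last column $\omega_ke_k$. These are the two assertions in (6). ■

## 4. Expressions for $\|\epsilon_k\|_A$

We can now prove [1, Theorem 6], which is relation (8) below.

**Theorem 1.** *Let $A$ be SPD and let $k\ge1$ be such that $\epsilon_{k-1}\ne0$. Then*

$$x_k-x_{k-1}=\omega_k\,V_kV_k^T\epsilon_{k-1}, \tag{7}$$

*and*

$$\frac{\|\epsilon_k\|_A^2}{\|\epsilon_{k-1}\|_A^2}
=1-\frac1{\det(V_k^TAV_k)\det(V_k^TA^{-1}V_k)}
=1-\frac{\det(\widehat T_k)}{\det(T_k)}
=1-\prod_{i=1}^k\frac{\widehat\theta_i^{(k)}}{\theta_i^{(k)}}
=\tau_k\,e_k^TT_k^{-1}e_k. \tag{8}$$

*Proof.* Relations (4), (6) and (3) give

$$x_k-x_{k-1}=\omega_k\rho\,V_k\widehat T_k^{-1}e_k=\omega_kV_kV_k^TA^{-1}r_{k-1},$$

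which is (7). By (2), (7) and $V_kV_k^Tr_{k-1}=r_{k-1}$,

$$\|\epsilon_k\|_A^2=r_{k-1}^T\bigl(\epsilon_{k-1}-\omega_kV_kV_k^T\epsilon_{k-1}\bigr)=(1-\omega_k)\|\epsilon_{k-1}\|_A^2.$$

The last expression in (8) equals $1-\omega_k$ by the definition of $\omega_k$. The three before it equal $1-\omega_k$ by (6), the definition of $\widehat T_k$ and the fact that a determinant is the product of the eigenvalues. ■

**Remarks:**

1. The proof never uses a vector $v_{k+1}$. It therefore covers the final step, where $\epsilon_k=0$, without a separate argument.

2. One could also assemble a proof of (8) from standard results about the CG step length $\gamma_{k-1}$. These are the Hestenes–Stiefel identity $\|\epsilon_{k-1}\|_A^2-\|\epsilon_k\|_A^2=\gamma_{k-1}\|r_{k-1}\|^2$ and the $LDL^T$ factorization of $T_k$ in terms of the CG coefficients (see [5, Section 3]), combined with (5) and Cramer's rule. That route requires the CG recurrences and their correspondence with the Lanczos recurrence. The proof above uses neither recurrence, nor even that $T_k$ is tridiagonal.

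The same argument relates the error to the residual, as in [1, Theorems 9–11]. Put

$$t_k=e_k^TT_k^{-1}e_k>0,\qquad s_k=e_k^T\widehat T_k^{-1}e_k=v_k^TA^{-1}v_k>0.$$

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\|\epsilon_{k-1}\|_A^2-\|\epsilon_k\|_A^2=t_k\|r_{k-1}\|^2,\qquad
\frac{\|r_{k-1}\|^2}{\|\epsilon_{k-1}\|_A^2}=\frac1{s_k}=\frac1{t_k}-\tau_k.$$

*Proof.* By (3), $\|\epsilon_{k-1}\|_A^2=r_{k-1}^TA^{-1}r_{k-1}=\rho^2s_k$, and by (6), $t_k=\omega_ks_k$. The decrease of the squared error norm is thus $\omega_k\rho^2s_k=\rho^2t_k$. Dividing $t_k/s_k=\omega_k=1-\tau_kt_k$ by $t_k$ gives the last equality. ■

For completeness we also recover the bounds on $\tau_k$ in [1, Theorem 4], which play no part in Theorem 1. The upper bound follows by the usual argument for the Shisha–Mond inequality [6].

**Corollary 2.** *Under the assumptions of Theorem 1, let $\lambda_1$ and $\lambda_n$ be the largest and smallest eigenvalues of $A$. Then*

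$$0\le\tau_k\le\bigl(\sqrt{\lambda_1}-\sqrt{\lambda_n}\bigr)^2,$$

*and $\tau_k=0$ if and only if $\epsilon_k=0$.*

*Proof.* The lower bound and its equality case follow from (8), since $t_k>0$.

Let $\alpha_k=e_k^TT_ke_k=v_k^TAv_k$. The Cauchy–Schwarz inequality gives $\alpha_kt_k\ge1$. Every eigenvalue $\lambda$ of $A$ satisfies $(\lambda_1-\lambda)(\lambda-\lambda_n)\ge0$, that is, $\lambda+\lambda_1\lambda_n/\lambda\le\lambda_1+\lambda_n$. Hence $\alpha_k+\lambda_1\lambda_ns_k\le\lambda_1+\lambda_n$. By Corollary 1 and the arithmetic–geometric mean inequality,

$$\tau_k\le\alpha_k-\frac1{s_k}\le\lambda_1+\lambda_n-\Bigl(\lambda_1\lambda_ns_k+\frac1{s_k}\Bigr)\le\lambda_1+\lambda_n-2\sqrt{\lambda_1\lambda_n}.$$

■

## 5. Conclusion

For an SPD system in exact arithmetic, each CG step taken from a nonzero error is the Euclidean projection of that error onto $\mathcal K_k$, multiplied by a number $\omega_k$. The squared $A$-norm of the error is consequently multiplied by $1-\omega_k$. The four expressions in [1, Theorem 6] come from reading $\omega_k$ either as the determinant or as the last diagonal entry of the triangular matrix $\widehat T_kT_k^{-1}$.
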